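# A Short Proof of Local Exponential Convergence of Sample Average Approximation for Stochastic Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Meng and Xu on the exponential convergence of weak stationary points of Sample Average Approximation (SAA) problems with complementarity constraints. The data are twice continuously differentiable with integrably bounded derivatives, and the gradients and constraint values have an envelope with an exponential moment. Let $x^*$ be a weak stationary point of the true problem with lower-level strict complementarity and a nonsingular KKT matrix. We show that, for sample size $N$ and small $\epsilon$, all SAA weak stationary points in a fixed neighborhood of $x^*$ lie within $\epsilon$ of it with probability at least $1-Ce^{-\beta N\epsilon^2}$. The proof applies Chernoff's bound to one finite-dimensional random vector and needs no uniform limit theorem or covering argument. The restriction to a neighborhood is implicit in the original proof, and we show that it cannot be removed.

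*Mathematics subject classification:* 90C15, 90C31, 90C33, 60F10.

*Key words:* Complementarity constraints, Sample average approximation, Weak stationary points, Exponential convergence, Truncation.

## 1. Introduction

This paper is concerned with the stochastic mathematical program with complementarity constraints

$$
\begin{array}{ll}\min\limits_{x\in\mathcal X}&\mathbb E[f(x,\xi)]\\ \text{s.t.}&0\le \mathbb E[F(x,\xi)]\perp\mathbb E[G(x,\xi)]\ge0.\end{array}\tag{1.1}
$$

Here $\mathcal X\subset\mathbb R^n$ is compact, $\xi$ is a random vector, $f$ is real valued, and $F$ and $G$ take values in $\mathbb R^m$. Let $\xi^1,\xi^2,\dots$ be independent copies of $\xi$. For any function $\varphi(x,\xi)$ we write

$$
\bar\varphi(x)=\mathbb E[\varphi(x,\xi)],\qquad \hat\varphi_N(x)=\frac1N\sum_{i=1}^N\varphi(x,\xi^i),
$$

and likewise for functions of $\xi$ alone. The *Sample Average Approximation* (SAA) of (1.1) is

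$$
\begin{array}{ll}\min\limits_{x\in\mathcal X}&\hat f_N(x)\\ \text{s.t.}&0\le\hat F_N(x)\perp\hat G_N(x)\ge0.\end{array}\tag{1.2}
$$

Birbil, Gürkan and Listes [2] introduced the model and studied almost sure convergence. Meng and Xu [11, Theorem 3.1] obtained an exponential rate for weak stationary points under strict complementarity and a nonsingularity condition. Later, Liu, Xu and Ye [10] obtained exponential rates for a penalized SAA scheme, Liu, Xu and Lin [9] for M-stationary points, and Chen, Shapiro and Sun [3] for two-stage generalized equations.

The proof in [11] has two main parts. A degree-theoretic stability theorem [6, Theorem 5.2.4], together with a uniform law of large numbers, bounds the error in the solution by the uniform error in the stationarity equations. The uniform large deviation theorem of Shapiro and Xu [13], which rests on a covering argument, then bounds the uniform error. The deterministic step can be made elementary; see Teplitsky and Zimmerman [14, Theorem 1] for a recent formulation. That substitution gives the shortest proof we know how to assemble from the literature, but it still needs the uniform large deviation theorem.

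We avoid that theorem by linearizing the stationarity equations for each value of $\xi$ before averaging. The idea goes back to Cramér's treatment of likelihood equations [5]. Aitchison and Silvey [1] combined it with Brouwer's theorem for equations with Lagrange multipliers, and Kuchibhotla [8] gives finite-sample versions. In its usual form it requires the sample Hessian to be close to its mean, and under the hypotheses of [11] this can fail with polynomially small probability (Example 4.2). Our addition is to truncate the Jacobian and to ignore the remainder at scales below the target accuracy $\epsilon$. Smoothness then gives the remainder a small mean, and the first-order data give it light tails. A similar scaling of the remainder occurs in Huber [7]. Our treatment of the inactive constraints borrows Wald's device [15] of taking an extremum over a small ball inside the expectation.

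Apart from calculus, the error bound uses only dominated convergence and Chernoff's bound, which we prove. The argument also gives more than [11]. It needs neither Hölder moduli with exponential moments nor strict complementarity for the SAA problems. The multipliers need not be known in advance to be near their limits, and the constants do not depend on $\epsilon$.

One point of interpretation must be settled. The theorem in [11] is worded for any convergent sequence of SAA weak stationary points, but its proof estimates the probability after placing the points in a fixed small neighborhood of the limit. Almost sure convergence does not control the probability of being outside that neighborhood, and the estimate is false without some such restriction (Example 4.1). We therefore make the neighborhood explicit, and we determine exactly when the unrestricted estimate holds.

Section 2 contains the definitions and shows that limits of SAA weak stationary points are weak stationary. Section 3 proves the exponential estimate. Section 4 gives the two examples.

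## 2. Preliminaries

We use the Euclidean norm for vectors and the operator norm for matrices. Gradients are taken in $x$, and $\nabla F$ is the $n\times m$ matrix with columns $\nabla F_j$. The data are measurable in $\xi$, and the expectations in (1.1) are finite. The following is the standing smoothness hypothesis of [11].

**Assumption 2.1.** *For almost every $\xi$, the functions $f$, $F_j$, $G_j$ are twice continuously differentiable in $x$. On an open set containing $\mathcal X$, their gradients and Hessians are bounded in norm by an integrable function $\kappa(\xi)$.*

We discard the exceptional null set. By dominated convergence, first and second derivatives commute with expectation. All suprema over $x$ below are of continuous functions, so they may be taken over countable dense sets and are measurable in $\xi$.

Following Scheel and Scholtes [12], in the form used in [11], we call $x\in\mathcal X$ a *weak stationary point* of (1.1) if there are $\lambda,\mu\in\mathbb R^m$ such that

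$$
\begin{cases}
\nabla\bar f(x)-\nabla\bar F(x)\lambda-\nabla\bar G(x)\mu=0,\\
0\le\bar F(x)\perp\bar G(x)\ge0,\\
\lambda_j\bar F_j(x)=\mu_j\bar G_j(x)=0,\quad j=1,\dots,m.
\end{cases}\tag{2.1}
$$

We then call $w=(x,\lambda,\mu)$ a *weak stationary triple*. *Lower-level Strict Complementarity* (LSC) holds at $x$ if, for each $j$, exactly one of $\bar F_j(x)$ and $\bar G_j(x)$ is zero. Replacing expectations by sample averages gives the same notions for (1.2).

Let $w^*=(x^*,\lambda^*,\mu^*)$ be a weak stationary triple of (1.1) satisfying LSC. Let $B$ be the $n\times m$ matrix whose columns are the gradients at $x^*$ of those $\bar F_j$ and $\bar G_j$ that vanish there. With $L=\bar f-\lambda^T\bar F-\mu^T\bar G$, the *KKT matrix* at $w^*$ is

$$
W=\begin{pmatrix}\nabla^2_{xx}L(w^*)&-B\\ B^T&0\end{pmatrix}.\tag{2.2}
$$

This is the matrix (3.4) of [11].

The next result serves only to identify the limit of a sequence. It plays no part in the rate.

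**Proposition 2.1.** *Let Assumption 2.1 hold, and let $w^N=(x^N,\lambda^N,\mu^N)$ be weak stationary triples of (1.2). If a nonrandom point $w^*$ is an accumulation point of $\{w^N\}$ with probability one (w.p.1), then $w^*$ is a weak stationary triple of (1.1).*

*Proof.* Since $\mathcal X$ is closed, $x^*\in\mathcal X$. Each scalar component $\varphi$ of $\nabla f,F,G,\nabla F,\nabla G$ is Lipschitz with constant $\kappa(\xi)$ on a fixed ball about $x^*$. Choose a sample path on which a subsequence of $w^N$ tends to $w^*$ and the ordinary strong law holds for $\kappa$ and for each $\varphi(x^*,\cdot)$. Along the subsequence, for large $N$,

$$
|\hat\varphi_N(x^N)-\bar\varphi(x^*)|\le\hat\kappa_N\|x^N-x^*\|+|\hat\varphi_N(x^*)-\bar\varphi(x^*)|\to0 .
$$

Passing to the limit in the SAA version of (2.1) gives (2.1) at $w^*$. ∎

## 3. Exponential Convergence of Weak Stationary Points

Our only tail condition concerns the envelope

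$$
V(\xi)=1+\sup_{x\in\mathcal X}\big(\|\nabla f\|+\|F\|+\|G\|+\|\nabla F\|+\|\nabla G\|\big)(x,\xi).
$$

**Assumption 3.1.** *$\mathbb E[e^{tV(\xi)}]<\infty$ for some $t>0$.*

This follows from Assumption 3.1 of [11]. There, each scalar component $\varphi$ of these five functions has a finite moment generating function near zero at each $x\in\mathcal X$. It is also Hölder continuous on $\mathcal X$ of some order $\gamma>0$, with a modulus $\kappa_3(\xi)$ whose moment generating function is finite near zero. For any fixed $x_0\in\mathcal X$,

$$
\sup_{x\in\mathcal X}|\varphi(x,\xi)|\le|\varphi(x_0,\xi)|+\kappa_3(\xi)(\operatorname{diam}\mathcal X)^\gamma .
$$

Thus $V$ is bounded by a finite sum of nonnegative variables with exponential moments. By convexity of the exponential, it has one too.

We use Chernoff's bound [4] in the following standard form.

**Lemma 3.1.** *Let $U(\xi)\ge0$ satisfy $\mathbb E[e^{tU}]<\infty$ for some $t>0$, and let $p\ge1$ be an integer. There is $b>0$ such that every random vector $Y(\xi)\in\mathbb R^p$ with $\max_j|Y_j|\le U$ satisfies*

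$$
\operatorname{Prob}\{\|\hat Y_N-\mathbb E Y\|\ge s\}\le2p\,e^{-bNs^2},\qquad N\ge1,\quad 0<s\le1.
$$

*Proof.* Put $S=U+\mathbb EU$. Choose $\tau>0$ so small that $a:=\max\{\mathbb E[S^2e^{\tau S}],1/\tau\}$ is finite. Let $Z=\pm(Y_j-\mathbb EY_j)$, so that $\mathbb EZ=0$ and $|Z|\le S$. The inequality $e^y\le1+y+y^2e^{|y|}$ gives $\mathbb E[e^{\theta Z}]\le e^{a\theta^2}$ for $0\le\theta\le\tau$. For $0<v\le1$, Markov's inequality with $\theta=v/(2a)$ yields

$$
\operatorname{Prob}\{\hat Z_N\ge v\}\le e^{N(a\theta^2-\theta v)}=e^{-Nv^2/(4a)}.
$$

Take $v=s/\sqrt p$ and sum over the $2p$ choices of $Z$. This gives the claim with $b=1/(4ap)$. ∎

**Theorem 3.1.** *Let Assumptions 2.1 and 3.1 hold. Let $w^*=(x^*,\lambda^*,\mu^*)$ be a weak stationary triple of (1.1) at which LSC holds and the matrix $W$ in (2.2) is nonsingular. Then there are positive constants $\delta,C,\beta$ with the following property. For every $N\ge1$ and $\epsilon\in(0,\delta]$, there is an event of probability at least $1-Ce^{-\beta N\epsilon^2}$ on which:*

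*(i) every weak stationary triple $w=(x,\lambda,\mu)$ of (1.2) with $\|x-x^*\|\le\delta$ satisfies LSC and $\|w-w^*\|<\epsilon$;*

*(ii) if $x^*$ is an interior point of $\mathcal X$, at least one such triple exists.*

*Proof.* Interchanging $(F_j,\lambda_j)$ with $(G_j,\mu_j)$ changes neither problem and at most permutes the rows and columns of $W$. By LSC we may therefore assume that $\bar F(x^*)=0$ and $\bar G(x^*)>0$ componentwise. Then $\mu^*=0$. Put $z=(x,\lambda)$, $z^*=(x^*,\lambda^*)$ and

$$
g(z,\xi)=\begin{pmatrix}\nabla f(x,\xi)-\nabla F(x,\xi)\lambda\\ F(x,\xi)\end{pmatrix},\qquad
\eta=\min\Big\{1,\ \frac1{5\|W^{-1}\|},\ \frac12\min_j\bar G_j(x^*)\Big\}.
$$

Note that $\bar g(z^*)=0$.

*Step 1: linearize for each $\xi$.* Since $g$ is affine in $\lambda$, we have $g(z,\xi)-g(z^*,\xi)=M(x,\xi)(z-z^*)$, where

$$
M(x,\xi)=\Big[\ \int_0^1\frac{\partial g}{\partial x}\big(x^*+t(x-x^*),\lambda^*,\xi\big)\,dt\ ,\ \ \frac{\partial g}{\partial\lambda}(x,\lambda^*,\xi)\ \Big].
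$$

On a fixed ball about $x^*$, this matrix is continuous in $x$ and bounded by a constant multiple of $\kappa(\xi)$. Moreover $\mathbb E[M(x^*,\xi)]=W$. Let $\mathcal X_\delta=\{x\in\mathcal X:\|x-x^*\|\le\delta\}$, and define

$$
A(\xi)=M(x^*,\xi)\,\mathbf 1_{\{\|M(x^*,\xi)\|\le1/\delta\}},
$$

$$
\rho(\xi)=\sup_{x\in\mathcal X_\delta}\|M(x,\xi)-A(\xi)\|,\qquad d_j(\xi)=\min_{x\in\mathcal X_\delta}G_j(x,\xi).
$$

As $\delta\downarrow0$, we have $\rho(\xi)\to0$ and $d_j(\xi)\to G_j(x^*,\xi)$ for each $\xi$. By dominated convergence we can fix $\delta\in(0,1]$ such that

$$
\|\mathbb EA-W\|\le\mathbb E\rho\le\eta,\qquad\mathbb Ed_j\ge\eta,\quad j=1,\dots,m.\tag{3.1}
$$

If $x^*$ is interior to $\mathcal X$, we also take $\delta$ so small that $\mathcal X_\delta$ is a full ball.

*Step 2: bound the remainder in two ways.* Let $0<\epsilon\le\delta$. For $z\in\mathcal X_\delta\times\mathbb R^m$, write $u=z-z^*$ and

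$$
R(z,\xi)=g(z,\xi)-g(z^*,\xi)-A(\xi)u .
$$

By Step 1, $\|R\|\le\rho\|u\|$. On the other hand, $\|g(z,\xi)\|\le(1+\|\lambda^*\|+\|u\|)V$. Since $V\ge1$ and $\epsilon\le\delta\le1$, it follows that

$$
\|R\|\le2(1+\|\lambda^*\|)V+V\|u\|+\frac{\|u\|}{\delta}\le\frac{KV}{\epsilon}\max\{\epsilon,\|u\|\},
$$

where $K=2\|\lambda^*\|+4$. Taking the better of the two bounds, we get

$$
\|R(z,\xi)\|\le r(\xi)\max\{\epsilon,\|u\|\},\qquad r:=\min\{\rho,\ KV/\epsilon\}.\tag{3.2}
$$

*Step 3: apply Chernoff's bound once.* List the entries of

$$
Y(\xi)=\big(g(z^*,\xi),\ \epsilon A(\xi),\ \epsilon r(\xi),\ d(\xi)\big)
$$

as a vector in $\mathbb R^p$, where $p$ depends only on $n$ and $m$. Whatever the value of $\epsilon$, each entry is at most $KV$ in absolute value. By Lemma 3.1 with $U=KV$, the event

$$
\mathcal E=\{\|\hat Y_N-\mathbb EY\|<\eta\epsilon\}
$$

has probability at least $1-Ce^{-\beta N\epsilon^2}$, where $C=2p$ and $\beta=b\eta^2$ do not depend on $N$ or $\epsilon$. On $\mathcal E$, (3.1) and $r\le\rho$ give

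$$
\|\hat g_N(z^*)\|<\eta\epsilon,\qquad\|\hat A_N-W\|<2\eta,\qquad\hat r_N<2\eta,\qquad\hat d_N>0.\tag{3.3}
$$

*Step 4: conclude on $\mathcal E$.* For $x\in\mathcal X_\delta$ we have $\hat G_N(x)\ge\hat d_N>0$. Hence $(x,\lambda,\mu)$ is a weak stationary triple of (1.2) if and only if $\mu=0$ and $\hat g_N(z)=0$, and in that case LSC holds. The zeros of $\hat g_N$ are the fixed points of the continuous map $T(z)=z-W^{-1}\hat g_N(z)$. By the definition of $R$,

$$
T(z)-z^*=-W^{-1}\big[\hat g_N(z^*)+(\hat A_N-W)u+\hat R_N(z)\big].
$$

By (3.2) and (3.3), the bracket has norm less than $5\eta\max\{\epsilon,\|u\|\}$. Therefore

$$
\|T(z)-z^*\|<\max\{\epsilon,\|z-z^*\|\}\qquad\text{for all }z\in\mathcal X_\delta\times\mathbb R^m.\tag{3.4}
$$

At a fixed point of $T$, (3.4) forces $\|z-z^*\|<\epsilon$. Since $\mu=\mu^*=0$, this proves (i). If $x^*$ is interior to $\mathcal X$, then (3.4) shows that $T$ maps the closed ball of radius $\epsilon$ about $z^*$ into itself. By Brouwer's theorem, a continuous self-map of a closed Euclidean ball has a fixed point. This proves (ii). ∎

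The theorem of Meng and Xu is the following statement about sequences.

**Corollary 3.1.** *Let Assumptions 2.1 and 3.1 hold, and let $w^N=(x^N,\lambda^N,\mu^N)$ be measurable weak stationary triples of (1.2). Suppose that w.p.1 $x^N\to x^*$ and $(\lambda^*,\mu^*)$ is an accumulation point of the multipliers, where $w^*=(x^*,\lambda^*,\mu^*)$ is nonrandom. Then $w^*$ is a weak stationary triple of (1.1).*

*If, in addition, LSC holds at $x^*$ and $W$ is nonsingular, then with the constants of Theorem 3.1,*

$$
\operatorname{Prob}\{\|w^N-w^*\|\ge\epsilon,\ \|x^N-x^*\|\le\delta\}\le Ce^{-\beta N\epsilon^2}\tag{3.5}
$$

*for all $N\ge1$ and $0<\epsilon\le\delta$. In particular, for every $N$ such that $\|x^N-x^*\|\le\delta$ w.p.1,*

$$
\operatorname{Prob}\{\|w^N-w^*\|\ge\epsilon\}\le Ce^{-\beta N\epsilon^2}.\tag{3.6}
$$

*Proof.* The first assertion is Proposition 2.1. The event in (3.5) is disjoint from the event of Theorem 3.1, which gives (3.5) and hence (3.6). ∎

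Inequality (3.6) is the estimate at the end of the proof in [11], now with explicit dependence on $\epsilon$. That proof places the whole triple $w^N$ in a small ball about $w^*$, whereas we need this only for $x^N$. (The last clause of [11, Theorem 3.1] calls $x^*$ stationary for (1.2). We read it as referring to (1.1), in agreement with the abstract of that paper.)

The restriction in (3.5) loses nothing. For $0<\epsilon\le\delta$, (3.5) implies

$$
0\le\operatorname{Prob}\{\|x^N-x^*\|\ge\epsilon\}-\operatorname{Prob}\{\|x^N-x^*\|>\delta\}\le Ce^{-\beta N\epsilon^2}.
$$

Thus $\operatorname{Prob}\{\|x^N-x^*\|\ge\epsilon\}$ decays exponentially for every $\epsilon>0$ if and only if $\operatorname{Prob}\{\|x^N-x^*\|>\delta\}$ does. The latter depends on how $x^N$ is selected. For interior $x^*$, Theorem 3.1(ii) shows that a selection within the neighborhood is available except with exponentially small probability.

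## 4. Two Examples

The first example shows that almost sure convergence cannot replace the restriction to a neighborhood.

**Example 4.1.** *Let $n=m=1$, $\mathcal X=[-1,2]$, $f=0$, $F=x$ and $G=1-x$, and let $\xi$ be uniform on $(0,1)$.*

The true and SAA problems coincide. Their feasible points are $0$ and $1$. Both are weak stationary with zero multipliers, and both satisfy LSC. At $x^*=0$ the matrix $W=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ is nonsingular.

Select $x^N=1$ if $\xi^1\le1/N$, and $x^N=0$ otherwise. Then $x^N\to0$ on every sample path, and all the stated hypotheses of [11, Theorem 3.1] hold. However,

$$
\operatorname{Prob}\{|x^N-x^*|\ge1\}=1/N .
$$

The second example shows why the Jacobian is truncated in Step 1.

**Example 4.2.** *Let $n=2$, $m=1$, $\mathcal X=[-1,1]^2$, $F=x_2$, $G=1$ and*

$$
f(x,\xi)=\tfrac12x_1^2+\xi^{-3}\cos(\xi^2x_1),
$$

*where $\xi\ge1$ and $\operatorname{Prob}\{\xi\ge s\}=s^{-2}$ for $s\ge1$.*

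The derivative $\partial f/\partial x_1=x_1-\xi^{-1}\sin(\xi^2x_1)$ is bounded on $\mathcal X$. Since $|\sin a-\sin b|\le\sqrt{2|a-b|}$, it is Hölder continuous there of order $1/2$, with a nonrandom modulus. The second derivative $1-\xi\cos(\xi^2x_1)$ is dominated by $1+\xi$, and $\mathbb E\xi=2$. Hence the smoothness and tail hypotheses of [11] hold.

The origin is weak stationary with zero multipliers, it satisfies LSC, and $\det W=-1$. So Theorem 3.1 applies. Yet the $(1,1)$ entry of the sample Hessian at the origin is $1-\hat\xi_N$, and for every $s>0$ it differs from its mean by at least $s$ with probability at least

$$
\operatorname{Prob}\{\xi^1\ge(s+2)N\}=\frac1{(s+2)^2N^2}.
$$

The nearby stationary points therefore concentrate at an exponential rate, although the sample Hessian does not.
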